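# A Short Proof of Stability Guarantees for Non-convex Pairwise SGD with Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails* bounds the on-average model stability of pairwise stochastic gradient descent (SGD) under sub-Weibull gradient noise, with no Lipschitz assumption. Its proof controls the size of the gradients by analyzing the optimization path. We show that this analysis is unnecessary. The gradient difference at a perturbed pair equals the gradient difference at an unperturbed pair plus four noise terms, and this identity closes the stability recursion. One short argument then gives all four stability theorems of that paper, including the minibatch one. It needs only a first moment of the noise, removes every logarithmic factor, and is sharp up to an absolute constant. We also prove the corresponding generalization bounds in expectation. The $1/T$ optimization rates and the excess risk rates claimed in that paper are false as stated, so we give a counterexample and corrected bounds.

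## 1 Introduction

In ranking, metric learning and AUC maximization, the loss is evaluated on two examples at a time. The empirical risk then has quadratically many terms and is usually minimized by SGD. Algorithmic stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016) explains the generalization of such a method by measuring how far its output moves when a few examples are replaced.

Classical stability bounds require bounded gradients. The paper named in the abstract, cited below as [LG], replaces this requirement by a sub-Weibull condition on the gradient noise. We take its main theorem to be its Theorem 4.4, the result for the setting of its title. For a $\beta$-smooth loss, tail parameter $\theta$, sample size $n$ and step sizes $\eta_1/t$ with $\eta_1\le 1/(2\beta)$, it bounds the stability of the $T$-th iterate by

$$\mathcal O\big((\beta n)^{-1}\,\Gamma(2\theta+1)^{1/2}\,T^{1/2}(\log T)^{3/2}\big).\tag{1}$$

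Theorems 4.6 and 4.9 of [LG] are variants with the Polyak–Łojasiewicz (PL) condition and with minibatches.

The proof in [LG] couples two runs of SGD. When they use different data, it bounds the difference of their gradients by the sum of the two norms. It must then bound these norms by the empirical risk, and the empirical risk by a descent argument. However, a large component common to all the gradients does not separate the two runs. We keep the cancellation of that component, so no gradient norm has to be estimated. The contributions are as follows.

- *A short proof of the stability bounds.* We obtain (1) and its variants from one identity and a scalar recursion (Appendix A.1). The proof uses no descent inequality, self-bounding property, PL condition or minibatch variance computation.
- *Generalization bounds.* The same identity yields the generalization corollaries of [LG]. They need a new proof, because the original one relies on a statement that is false in general.
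- *Corrected optimization and excess risk bounds.* A one-dimensional quadratic contradicts Theorems 4.8 and 4.11 of [LG]. We prove a replacement with the exact optimization exponent.

All our results are in expectation. We do not treat the high-probability statements in the appendix of [LG].

## 2 Related Work

**Stability of non-convex SGD.** The coupling of two runs and the expansion factor $1+\beta\eta_t$ are due to Hardt et al. (2016). On-average model stability was developed by Lei & Ying (2020), and stability for pairwise learning by Lei et al. (2020b; 2021). Kuzborskij & Lampert (2018) brought the gradient variance into stability bounds.

The closest predecessor of [LG] and of this paper is Zhou et al. (2022). They derive the on-average recursion for pointwise SGD, and then bound the gradient norm along the optimization path by the initial risk and the variance. Nikolakakis et al. (2022) also use a path estimate, for full-batch gradient descent with non-Lipschitz losses. Nikolakakis et al. (2023) give bounds for Lipschitz losses that do not depend on the batch schedule. We keep the standard coupling and remove the path estimate. We are not aware of an earlier use of the comparison with an unperturbed sample for this purpose.

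**Stability with heavy-tailed gradient noise.** Sub-Weibull variables are studied by Vladimirova et al. (2020), and as a noise model for SGD by Madden et al. (2020). Chen et al. (2025) consider the setting of [LG] through uniform model stability. Our comparisons concern the statements and proofs of [LG] only. Raj et al. (2023) prove Wasserstein stability for dynamics driven by $\alpha$-stable noise. Chen et al. (2026) use truncation to bound population gradients of clipped and normalized SGD under a $p$-th moment condition with $p\in(1,2]$.

## 3 Preliminaries

### 3.1 Notations

Let $S=(z_1,\dots,z_n)$ and $S'=(z_1',\dots,z_n')$ consist of independent samples from one distribution. A *pair* is an ordered pair $p=(k,l)$ of distinct indices in $[n]=\{1,\dots,n\}$. For a loss $f(w;z,\tilde z)$ with $w\in\mathbb R^d$, put

$$f_p(w)=f(w;z_k,z_l),\qquad F_S(w)=\frac1{n(n-1)}\sum_p f_p(w),\qquad F(w)=\mathbb E f(w;z_1,z_2).$$

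Where they are needed, $w(S)$ and $w^*$ denote minimizers of $F_S$ and $F$. We assume $n\ge4$, and treat $n=2,3$ in Appendix A.7. A label such as "LG Theorem 4.4" refers to [LG].

### 3.2 Definitions

**Definition 3.1.** *(Pairwise SGD) Given a batch size $b\ge1$ and step sizes $\eta_t>0$, let $w_1=0$ and*

$$w_{t+1}=w_t-\eta_tg_t,\qquad g_t=\frac1b\sum_{m=1}^b\nabla f_{p_{t,m}}(w_t).$$

*The pairs $p_{t,m}$ are uniform, mutually independent, and independent of $S,S'$. The gradient noise at a pair $p$ is $\xi_t(p)=\nabla f_p(w_t)-\nabla F_S(w_t)$.*

The case $b=1$ is ordinary pairwise SGD.

**Definition 3.2.** *(On-average model stability) Let $S_{i,j}$ be $S$ with $z_i,z_j$ replaced by $z_i',z_j'$. Let $w_t^{i,j}$ be the iterates on $S_{i,j}$ with the same sampled pairs. Define*

$$\epsilon_T=\frac1{n(n-1)}\sum_{i\ne j}\mathbb E\|w_T-w_T^{i,j}\|.$$

### 3.3 Assumptions

**Assumption 3.3.** *(Smoothness) For all $z,\tilde z$, the map $w\mapsto\nabla f(w;z,\tilde z)$ is $\beta$-Lipschitz.*

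**Assumption 3.4.** *(Sub-Weibull noise) There are $\theta,K>0$ such that $\mathbb E\exp\big((\|\xi_t(p_{t,1})\|/K)^{1/\theta}\big)\le2$ for all $t$.*

Smoothness is assumed throughout. Assumption 3.4 follows from LG Assumption 3.8 by taking total expectation.

The proofs of the heavy-tailed results in [LG] also use $f\ge0$ and $F(0)<\infty$, and their $\mathcal O$-notation absorbs $K$ and $\beta F(0)$. We state these two conditions wherever we use them, and we display all constants.

## 4 Main Results

Section 4.1 treats stability, Section 4.2 generalization, and Section 4.3 the PL condition. Table 1 compares the stability bounds. All proofs are in Appendix A.

Table 1: Orders of $\beta n\,\epsilon_T$ for $\eta_t=\eta_1/t$. Here $\Gamma=\Gamma(2\theta+1)$ and $b'=\frac{b}{2(n(n-1)+b-1)}<\frac12$. The last column does not use PL.

| Result | Assumptions in [LG] | Upper limit on $\beta\eta_1$ | Bound in [LG] | Corollary 4.2 |
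|---|---|---|---|---|
| LG Thm. 4.2 | $L$-Lipschitz | $1/2$ | $LT^{1/2}\log T$ | $LT^{1/2}$ |
| LG Thm. 4.4 | sub-Weibull | $1/2$ | $\sqrt\Gamma\,T^{1/2}(\log T)^{3/2}$ | $\sqrt\Gamma\,T^{1/2}$ |
| LG Thm. 4.6 | sub-Weibull, PL | $1/4$ | $\sqrt\Gamma\,T^{1/4}(\log T)^{3/2}$ | $\sqrt\Gamma\,T^{1/4}$ |
| LG Thm. 4.9 | sub-Weibull, PL, minibatch | $b'$ | $\sqrt\Gamma\,T^{b'}(\log T)^{3/2}$ | $\sqrt\Gamma\,T^{b'}$ |

The last two bounds of [LG] contain a further nonnegative contribution from $\mathbb E F_S(w(S))$, which the table omits.

### 4.1 Stability without Lipschitz Condition

**Theorem 4.1.** *Suppose that $\mathbb E\|\xi_t(p_{t,1})\|\le\sigma$ for all $t<T$. Then, for every batch size and all step sizes,*

$$\epsilon_T\le\frac{16\sigma}{\beta n}\,(P_T-1),\qquad\text{where } P_T=\prod_{t<T}(1+\beta\eta_t).$$

The loss may be unbounded below, and the noise may have infinite variance. For every $n\ge4$, every $b$ and $T$, and all step sizes, the bound is attained up to the factor 16 (Appendix A.6).

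**Corollary 4.2.** *Let $\eta_t=\eta_1/t$ and $c=\beta\eta_1$. Under Assumption 3.4,*

$$\epsilon_T\le\frac{16K\sqrt{2\Gamma(2\theta+1)}}{\beta n}\,(eT)^c.$$

*If instead $f$ is $L$-Lipschitz in $w$, then $\epsilon_T\le 32L(eT)^c/(\beta n)$.*

Taking $c\le1/2$ proves (1) without its logarithmic factor, and also LG Theorem 4.2. Taking $c\le1/4$ and $c\le b'$ proves LG Theorems 4.6 and 4.9. The different exponents in Table 1 therefore come from the step sizes alone.

### 4.2 Generalization without Lipschitz Condition

For an $L$-Lipschitz loss, identity (7) below bounds the generalization error by $L\epsilon_T$. This gives LG Theorem 4.1(a) and LG Corollary 4.3. The next theorem covers the remaining cases.

**Theorem 4.3.** *Let $f\ge0$, $F(0)<\infty$, and $\mathbb E\|\xi_t(p_{t,1})\|^2\le\sigma^2$ for all $t<T$. Let $\eta_t=\eta_1/t$ with $c=\beta\eta_1\le1/2$. Then, for every batch size,*

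$$\big|\mathbb E[F(w_T)-F_S(w_T)]\big|\le\mathbb EF_S(w_T)+B_T,\qquad B_T=\frac{32\sigma\sqrt{\beta F(0)}}{\beta n}\,(eT)^c\log(eT).$$

*Under Assumption 3.4 one may take $\sigma=K\sqrt{2\Gamma(2\theta+1)}$.*

LG Corollaries 4.5, 4.7 and 4.10 assert the bound

$$\mathcal O\big(\mathbb EF_S(w_T)+(\beta n)^{-1}(4\theta)^\theta\,\Gamma(2\theta+1)^{1/2}\,T^{c}(\log T)^{3/2}\big)$$

with $c$ replaced by $1/2$, $1/4$ and $b'$, the last two again with an extra nonnegative contribution. Theorem 4.3 implies all three. It saves a factor $(4\theta)^\theta\sqrt{\log T}$ and does not use PL.

In [LG], these corollaries are deduced from LG Theorem 4.1(b), which claims that sub-Weibull noise implies

$$\big|\mathbb E[F(w_T)-F_S(w_T)]\big|\le2\,\mathbb EF_S(w_T)+(4\theta)^\theta K\epsilon_T.\tag{2}$$

Its proof treats a moment bound on the noise as a bound valid at every point. Appendix A.5 shows that (2), which is stated with no restriction on the step sizes, is false. We do not use it.

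### 4.3 Optimization and Excess Risk with PL Condition

The PL condition requires $\|\nabla F_S(w)\|^2\ge2\mu\,(F_S(w)-F_S(w(S)))$ for all $S$ and $w$. Under it, LG Theorems 4.8 and 4.11 claim an optimization error of order $1/T$. They also claim an excess risk of order $1/T+n^{-1}T^{\gamma}(\log T)^{3/2}$, where $\gamma=1/4$ and $\gamma=b'$ respectively, $\beta\eta_1\le\gamma$, and $\mu\eta_1\le1$.

**Proposition 4.4.** *Both claims of both theorems are false. There is an example satisfying their hypotheses in which the optimization error and the excess risk are at least $9\beta/(32\sqrt T)$ for all $n$ and all $T\ge2$.*

The telescoping step in [LG] needs $\mu\eta_1\ge2$, which its hypotheses exclude. Slow convergence for a small $\eta_1$ is a classical phenomenon (Nemirovski et al., 2009).

Smoothness forces $\mu\le\beta$ unless every $F_S$ is constant, so we assume $\mu\le\beta$ in the corrected statement.

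**Theorem 4.5.** *Assume the hypotheses of Theorem 4.3, with $c<1/2$, and the PL condition with $\mu\le\beta$. Put $a=2\mu\eta_1<1$. Then*

$$\mathbb E[F_S(w_T)-F_S(w(S))]\le C\,T^{-a},\qquad C=2F(0)+\frac{\sigma^2}{\beta b(1-a)},$$

$$0\le\mathbb EF(w_T)-F(w^*)\le2C\,T^{-a}+\mathbb EF_S(w(S))+B_T.$$

*The exponent $a$ cannot be improved.*

The excess risk proofs in [LG] also assume $\mathbb EF_S(w_T)=\mathcal O(1/n)$, although the statements do not. With this added hypothesis, the claimed excess risk bounds do hold, even without PL. Indeed, Theorem 4.3 gives $\mathbb EF(w_T)-F(w^*)\le2\,\mathbb EF_S(w_T)+B_T$.

## 5 Conclusions

The on-average stability of smooth pairwise SGD is controlled by the step sizes and the mean size of the gradient noise. Comparing each perturbed pair with an unperturbed one shows this directly, and gives the stability bounds of [LG] in sharp form. The optimization path is needed only to pass from stability to risk. We leave open whether the logarithm in Theorem 4.3 is necessary.

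## References

[LG] *Learning Guarantees for Non-convex Pairwise SGD with Heavy Tails.* Manuscript.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

H. Chen, K. Wei, X. Yuan, and L. Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.

J. Chen et al. Error analysis affected by heavy-tailed gradients for non-convex pairwise stochastic gradient descent. *AAAI*, 2025.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

I. Kuzborskij and C. Lampert. Data-dependent stability of stochastic gradient descent. *ICML*, 2018.

Y. Lei, T. Hu, G. Li, and K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE TNNLS*, 2020a.

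Y. Lei, A. Ledent, and M. Kloft. Sharper generalization bounds for pairwise learning. *NeurIPS*, 2020b.

Y. Lei, M. Liu, and Y. Ying. Generalization guarantee of SGD for pairwise learning. *NeurIPS*, 2021.

Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.

L. Madden, E. Dall'Anese, and S. Becker. High probability convergence bounds for non-convex stochastic gradient descent with sub-Weibull noise. arXiv:2006.05610, 2020.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

K. Nikolakakis, F. Haddadpour, A. Karbasi, and D. Kalogerias. Beyond Lipschitz: Sharp generalization and excess risk bounds for full-batch GD. arXiv:2204.12446, 2022.

K. Nikolakakis, A. Karbasi, and D. Kalogerias. Select without fear: Almost all mini-batch schedules generalize optimally. arXiv:2305.02247, 2023.

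A. Raj, L. Zhu, M. Gürbüzbalaban, and U. Şimşekli. Algorithmic stability of heavy-tailed SGD with general loss functions. arXiv:2301.11885, 2023.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

M. Vladimirova, S. Girard, H. Nguyen, and J. Arbel. Sub-Weibull distributions: Generalizing sub-Gaussian and sub-exponential properties to heavier tailed distributions. *Stat*, 2020.

Y. Zhou, Y. Liang, and H. Zhang. Understanding generalization error of SGD in nonconvex optimization. *Machine Learning*, 2022.

## A Proofs of Main Results

Fix $i\ne j$. Let $f_p'$, $w_t'$ and $\xi_t'$ refer to the run on $S_{i,j}$, and put $\Delta_t=w_t-w_t'$.

We use the following *symmetry*. Relabel the samples by a permutation of $[n]$, and relabel the sampled pairs accordingly. This preserves their joint law and changes neither $F_S$ nor the iterates.

### A.1 Proof of Theorem 4.1 and Corollary 4.2

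**Proof of Theorem 4.1.** By symmetry, the law of $\xi_t(p)$ is the same for every fixed pair $p$. Since $p_{t,1}$ is independent of $(S,w_t)$, this is also the law of $\xi_t(p_{t,1})$. Thus $\mathbb E\|\xi_t(p)\|\le\sigma$ for every $p$. The same holds for $\xi_t'(p)$, because $S_{i,j}$ is distributed as $S$.

Fix a pair $q$ that avoids $\{i,j\}$, so that $f_q'=f_q$. For every pair $p$,

$$\nabla f_p(w_t)-\nabla f_p'(w_t')=\big[\nabla f_q(w_t)-\nabla f_q(w_t')\big]+\underbrace{\xi_t(p)-\xi_t(q)-\xi_t'(p)+\xi_t'(q)}_{N_t(p)}.\tag{3}$$

The bracket has norm at most $\beta\|\Delta_t\|$, and $\mathbb E\|N_t(p)\|\le4\sigma$. If $p$ itself avoids $\{i,j\}$, the left side already has norm at most $\beta\|\Delta_t\|$. Let $I_{t,m}$ be the indicator that $p_{t,m}$ meets $\{i,j\}$. Subtracting the two updates gives

$$\|\Delta_{t+1}\|\le(1+\beta\eta_t)\|\Delta_t\|+\frac{\eta_t}{b}\sum_{m=1}^bI_{t,m}\|N_t(p_{t,m})\|.\tag{4}$$

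The pair $p_{t,m}$ is independent of the family $N_t(\cdot)$, and it meets $\{i,j\}$ with probability at most $4/n$. Hence $\mathbb E\|\Delta_{t+1}\|\le(1+\beta\eta_t)\mathbb E\|\Delta_t\|+16\sigma\eta_t/n$, that is,

$$\mathbb E\|\Delta_{t+1}\|+\frac{16\sigma}{\beta n}\le(1+\beta\eta_t)\Big(\mathbb E\|\Delta_t\|+\frac{16\sigma}{\beta n}\Big).$$

Iterate from $\Delta_1=0$ and average over $(i,j)$. $\square$

**Proof of Corollary 4.2.** We have $P_T\le\exp(c\sum_{t<T}1/t)\le(eT)^c$. Under Assumption 3.4, Markov's inequality gives the standard moment bound

$$\mathbb E\|\xi_t(p_{t,1})\|^2\le K^2\int_0^\infty2e^{-u^{1/(2\theta)}}\,du=2\Gamma(2\theta+1)K^2.$$

So we may take $\sigma=K\sqrt{2\Gamma(2\theta+1)}$. In the Lipschitz case take $\sigma=2L$. $\square$

This completes the proof of the main theorem of [LG] and its three variants.

### A.2 Proof of Theorem 4.3

Every $\beta$-smooth function $h$ satisfies

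$$h(v)\le h(w)+\langle\nabla h(w),v-w\rangle+\tfrac\beta2\|v-w\|^2.\tag{5}$$

If $h\ge0$, the choice $v=w-\nabla h(w)/\beta$ gives the self-bounding property $\|\nabla h(w)\|^2\le2\beta h(w)$ (Srebro et al., 2010). Applying Young's inequality to the inner product in (5) then gives

$$h(v)\le2h(w)+\beta\|v-w\|^2.\tag{6}$$

*Step 1: reduction to a second moment.* This step follows Lei & Ying (2020) and Lei et al. (2021). The iterate $w_T'$ is distributed as $w_T$ and is independent of $(z_i,z_j)$. Together with symmetry, this gives

$$\mathbb EF(w_T)=\mathbb Ef(w_T';z_i,z_j),\qquad\mathbb EF_S(w_T)=\mathbb Ef(w_T;z_i,z_j).\tag{7}$$

By (6), $0\le\mathbb EF(w_T)\le2\,\mathbb EF_S(w_T)+\beta\,\mathbb E\|\Delta_T\|^2$. It therefore suffices to show that $\beta\,\mathbb E\|\Delta_T\|^2\le B_T$.

*Step 2: size of the iterates.* This is a standard estimate (cf. Lei et al., 2020a). Jensen's inequality and self-bounding give $\mathbb E\|g_t\|^2\le2\beta\,\mathbb EF_S(w_t)$. Since $\mathbb E[g_t\mid S,w_t]=\nabla F_S(w_t)$, inequality (5) gives

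$$\mathbb EF_S(w_{t+1})\le(1+\beta^2\eta_t^2)\,\mathbb EF_S(w_t).$$

As $\prod_t(1+\beta^2\eta_t^2)\le e^{\pi^2/24}<2$, we obtain $\mathbb E\|g_t\|^2\le4\beta F(0)$. By Minkowski's inequality,

$$(\mathbb E\|w_T\|^2)^{1/2}\le R:=2\sqrt{\beta F(0)}\;\eta_1\log(eT).$$

*Step 3: the second moment.* Put $\alpha_t=\eta_t\prod_{t<s<T}(1+\beta\eta_s)$. Telescoping gives $\beta\sum_{t<T}\alpha_t=P_T-1$. Unroll (4) and multiply by $\|\Delta_T\|$:

$$\|\Delta_T\|^2\le\sum_{t<T}\frac{\alpha_t}{b}\sum_{m=1}^bI_{t,m}\|N_t(p_{t,m})\|\,\|\Delta_T\|.\tag{8}$$

As in Appendix A.1, each of the four terms of $N_t(p)$ has second moment at most $\sigma^2$. Hence

$$\mathbb E\big[I_{t,m}\|N_t(p_{t,m})\|^2\big]\le\tfrac4n(4\sigma)^2.$$

By symmetry, $\mathbb E[\mathbf 1\{k\in p_{t,m}\}\|w_T\|^2]$ does not depend on $k$. These $n$ numbers sum to $2\,\mathbb E\|w_T\|^2$, so $\mathbb E[I_{t,m}\|w_T\|^2]\le4R^2/n$. The same holds for $w_T'$, and therefore

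$$\mathbb E\big[I_{t,m}\|\Delta_T\|^2\big]\le\tfrac4n(2R)^2.$$

By Cauchy–Schwarz, each product $I_{t,m}\|N_t(p_{t,m})\|\|\Delta_T\|$ in (8) has mean at most $32\sigma R/n$. Thus

$$\beta\,\mathbb E\|\Delta_T\|^2\le\frac{32\sigma R}{n}(P_T-1)\le B_T,$$

where the last inequality uses $P_T\le(eT)^c$ and $2\eta_1\le1/\beta$. $\square$

### A.3 Proof of Proposition 4.4

Take $d=1$, $f(w;z,\tilde z)=\frac\beta2(w-1)^2$ and $\eta_1=1/(4\beta)$. The noise vanishes, the PL condition holds with $\mu=\beta$, and $\mu\eta_1\le1$. For LG Theorem 4.8 take $b=1$. For LG Theorem 4.11 take $b=n(n-1)$, so that $b'=b/(4b-2)>1/4$.

In both cases $1-w_T=\prod_{t<T}(1-\frac1{4t})$. Bernoulli's inequality gives $(1-\frac1{4t})^4\ge1-\frac1t$. Applying this for $t\ge2$ yields $(1-w_T)^4\ge(3/4)^4/(T-1)$. The optimization error and the excess risk both equal

$$\frac\beta2(1-w_T)^2\ge\frac{9\beta}{32\sqrt T}.$$

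With $n=T^2$, all the claimed bounds are $\mathcal O(1/T)$, a contradiction as $T\to\infty$. $\square$

### A.4 Proof of Theorem 4.5

We use the usual PL recursion (Karimi et al., 2016). Let $u_t=\mathbb E[F_S(w_t)-F_S(w(S))]$. Independence within a batch gives $\mathbb E\|g_t\|^2\le\mathbb E\|\nabla F_S(w_t)\|^2+\sigma^2/b$. By (5) and the PL condition,

$$u_{t+1}\le r_tu_t+\frac{\sigma^2}{8\beta b\,t^2},\qquad r_t=1-2\mu\eta_t\Big(1-\frac{\beta\eta_t}2\Big)=1-\frac at+\frac{ac}{2t^2}.$$

Since $0\le r_t\le\exp(-\frac at+\frac1{4t^2})$, we have $\prod_{t=s}^{T-1}r_t\le2(s/T)^a$ for $1\le s\le T$. Also $u_1\le F(0)$. Hence

$$u_T\le2T^{-a}\Big(F(0)+\frac{\sigma^2}{8\beta b}\sum_{t\ge1}\frac{(t+1)^a}{t^2}\Big)\le CT^{-a},$$

because the series is at most $2\sum_{t\ge1}t^{a-2}\le4/(1-a)$.

Theorem 4.3 gives $\mathbb EF(w_T)\le2u_T+2\,\mathbb EF_S(w(S))+B_T$. The excess risk bound follows, since $\mathbb EF_S(w(S))\le\mathbb EF_S(w^*)=F(w^*)$.

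Finally, for $f=\frac\mu2(w-1)^2$ both errors equal $\frac\mu2\prod_{t<T}(1-\frac a{2t})^2$, which has exact order $T^{-a}$. $\square$

### A.5 A Counterexample to Inequality (2)

Fix $\kappa>0$. Choose a smooth, compactly supported $\varphi\ge0$ with $\varphi(0)=1$, $\varphi'(0)=-\kappa$ and $\varphi(\kappa)=0$. Then $\varphi'(\kappa)=0$. Let $z$ be uniform on $[2n]$, let $d=2n$, and put $f(w;z,\tilde z)=\varphi(w^{(z)})$, where $w^{(z)}$ is the $z$-th coordinate of $w$. This loss is nonnegative and $\beta$-smooth for some $\beta$. Take $b=1$ and $\eta_t=1$.

Each coordinate equals $0$ until it is first selected, and equals $\kappa$ afterwards. Thus $\epsilon_T\le\kappa\sqrt{2n}$. The noise has norm at most $2\kappa$ at every iterate, so LG Assumption 3.8 holds with $K=2\kappa/(\log2)^\theta$.

At least $n$ coordinates are never selected, so $F(w_T)\ge1/2$. On the other hand, $\mathbb EF_S(w_T)\le(1-1/n)^{T-1}$. As $T\to\infty$ and $\kappa\to0$, inequality (2) would give $1/2\le0$. $\square$

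### A.6 Sharpness of Theorem 4.1

Let $d=1$, let $z$ be uniform on $\{-\sigma,\sigma\}$, and put $f(w;z,\tilde z)=-\frac\beta2w^2-zw$. The noise has second moment at most $\sigma^2$. The update is linear, so

$$\Delta_T=(z_i-z_i')A_i+(z_j-z_j')A_j,$$

where $A_i,A_j$ depend only on the sampled pairs. With $\alpha_t$ as in Appendix A.2, $\mathbb EA_i=\frac1n\sum_{t<T}\alpha_t=(P_T-1)/(\beta n)$. Conditioning on $(z_i,z_i')$ and applying Jensen's inequality gives

$$\mathbb E|\Delta_T|\ge\mathbb E|z_i-z_i'|\cdot\mathbb EA_i=\frac{\sigma}{\beta n}(P_T-1).\qquad\square$$

### A.7 The Cases $n=2,3$

Here no pair avoids $\{i,j\}$, but $1/n\ge1/3$, so the bound $\|\Delta_T\|\le\|w_T\|+\|w_T'\|$ is enough. Let $\eta_t=\eta_1/t$ and $c=\beta\eta_1\le1/2$, and note that $c\log(eT)\le(eT)^c$.

For an $L$-Lipschitz loss, $\epsilon_T\le2L\eta_1\log(eT)\le6L(eT)^c/(\beta n)$.

For $f\ge0$ with $F(0)<\infty$, Steps 1 and 2 of Appendix A.2 do not use $n\ge4$. Step 2 gives

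$$\epsilon_T\le2R\le\frac{12\sqrt{\beta F(0)}}{\beta n}(eT)^c,\qquad\beta\,\mathbb E\|\Delta_T\|^2\le4\beta R^2\le\frac{24\,\beta F(0)}{\beta n}(eT)^c\log(eT).$$

So the bound $\epsilon_T\le16\sigma(eT)^c/(\beta n)$ and Theorem 4.3 hold with $\sqrt{\beta F(0)}$ in place of $\sigma$. Since [LG] absorbs $\beta F(0)$ into its constants, its stability and generalization bounds follow for these two sample sizes as well. $\square$
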